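# A short proof of the space bounds for one-pass compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gagie determined, up to a factor of $n^\epsilon$, the memory a deterministic one-pass algorithm needs to store every $n$-ary string $S$ losslessly in $\bigl(O(H_\ell(S))+o(\log n)\bigr)|S|+O(n^{\ell+1}\log n)$ bits, where $H_\ell$ is the $\ell$th-order empirical entropy. As $n$ grows, $O(n^{\ell+\epsilon}\log n)$ bits suffice for any fixed $\epsilon>0$, and $o(n^\ell\log n)$ bits do not. We reprove both bounds from scratch, using only counting, averaging and the concavity of the logarithm. For the upper bound, a plain queue replaces move-to-front compression and its analysis. For the lower bound, the probability that two contexts in a random string coincide replaces the enumeration of de Bruijn sequences.

## 1 Introduction

A compressor that reads its input only once can exploit only what it remembers. If it predicts each character from the preceding $\ell$, over an alphabet of size $n$, then there are $n^\ell$ contexts to learn about. We might expect it to need some memory for each of them, though perhaps much less than a full table of $n$ frequencies. Gagie [4] proved that this is so. In this paper we give a simpler proof.

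His benchmark comes from the analyses of the Burrows-Wheeler Transform by Manzini [11] and by Kaplan, Landau and Verbin [10]. A lossless one-pass algorithm that is given $n$ and $\ell$ is an *$f(n,\ell)$-footprint compressor* if its memory is limited to $f(n,\ell)$ bits and its encoding of every $n$-ary string $S$ has length at most
$$\bigl(O(H_\ell(S))+o(\log n)\bigr)|S|+O(n^{\ell+1}\log n).$$
As in [4], algorithms are deterministic, and what one does next depends only on its unread input and its *state*, which takes at most $2^{f(n,\ell)}$ values. It may delay its output and print more once the input ends. Throughout, $n\ge2$, $\ell\ge0$ and logarithms are binary. Asymptotics are as $n\to\infty$, with $\ell$ either fixed or depending on $n$.

The upper bound in [4] truncates the lists used in move-to-front compression, compares the result with the untruncated algorithm, and invokes the latter's entropy bound [1, 2]. Later algorithms have smaller redundancy but longer analyses: Gagie and Manzini [9] use arithmetic coding on blocks, and Gagie, Karpinski and Nekrich [8] use Shannon coding over a sliding window.

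The lower bound in [4] repeats a de Bruijn sequence of high Kolmogorov complexity. Its shortest versions that we know of [5, 6] still rest on the theorem that there are $(n!)^{n^{\ell-1}}$ such sequences [12]. Gagie and Manzini [9] (see also [7, Chapter 5]) repeat a random string instead, and show that for fixed $\ell$ the right exponent of $n$ is $\ell+1/c$ when the entropy has coefficient $c$. That route bounds the number of characters following *every* context. As carried out in [3, Theorem 6], this takes a stochastic-domination lemma to handle overlapping occurrences, a Chernoff bound and a union bound, and it requires $\ell$ to be fixed.

Our main simplification is to bound only an *average* over contexts. For that we need consider only two positions at a time, and then overlaps cause no trouble: two contexts in a random string coincide with probability $n^{-\ell}$ whether or not they overlap. Thus we need neither de Bruijn sequences nor concentration bounds. In the upper bound the gain is more modest: we remove the move-to-front layer and estimate the code length directly. After recalling empirical entropy in Section 2, we prove both bounds in Section 3. Neither proof relies on a cited result.

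## 2 Empirical entropy

Let $S=s_1\cdots s_{|S|}$ be a string over $\{1,\dots,n\}$. For $i>\ell$, the *context* of $s_i$ is $s_{i-\ell}\cdots s_{i-1}$. For an $\ell$-tuple $\alpha$, let $S_\alpha$ consist of the characters of $S$ whose context is $\alpha$, in order; when $\ell=0$, the only context is empty and $S_\alpha=S$. Write $\#_a(T)$ for the number of times $a$ occurs in $T$. Then
$$H_0(T)=\sum_{a\in T}\frac{\#_a(T)}{|T|}\log\frac{|T|}{\#_a(T)},\qquad H_\ell(S)=\frac1{|S|}\sum_\alpha|S_\alpha|\,H_0(S_\alpha),$$
where the sums are over the distinct characters and contexts that occur. For example, if $S$ is BANANAS and $\ell=1$, then $S_{\mathrm B}=\mathrm A$, $S_{\mathrm A}=\mathrm{NNS}$ and $S_{\mathrm N}=\mathrm{AA}$, so $H_1(S)=\frac37H_0(\mathrm{NNS})\approx0.39$.

Both proofs use the concavity of the logarithm: a weighted average of logarithms is at most the logarithm of the weighted average. Applied to the first formula, this shows that $H_0(T)$ is at most the logarithm of the number of distinct characters in $T$.

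## 3 Upper and lower bounds on footprints

For the upper bound we use Elias' interval coding [2], which identifies a character by the distance to its previous occurrence. The estimate of the sum of the distances' logarithms is the classical one [1, 2], and the idea of remembering only $n^\epsilon$ characters per context is from [4].

**Theorem 1.** *For each fixed $\epsilon>0$, some $f(n,\ell)$-footprint compressor has $f(n,\ell)\in O(n^{\ell+\epsilon}\log n)$.*

*Proof.* Let $c=\lceil1/\epsilon\rceil$ and $L=\lfloor n^{1/c}\rfloor$. For each context $\alpha$, keep a queue $Q_\alpha$ of the last $L$ characters read in that context, newest first, initially filled with 1s. The queues, the current context and a few indices take $O(n^\ell L\log n)\subseteq O(n^{\ell+\epsilon}\log n)$ bits.

If $s_i$ has context $\alpha$, let $x_i$ be the first position of $s_i$ in the sequence
$$Q_\alpha,\ 1,\ 2,\ \dots,\ n$$
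and then update $Q_\alpha$. For $i\le\ell$, let $x_i=s_i$. In both cases $x_i\le2n$. Print $x_i$ in binary, preceded by its length in a field of $\lceil\log(\log n+3)\rceil$ bits. This takes at most $\log x_i+\log\log n+4$ bits, and a decoder that keeps the same queues can recover $s_i$.

Suppose $a$ occurs $t\ge1$ times in $S_\alpha$. Let $d_1$ be the position of its first occurrence there and, for $j\ge2$, let $d_j$ be the distance in $S_\alpha$ between its $(j-1)$st and $j$th occurrences. For $j\ge2$, the number printed for the $j$th occurrence is at most $2d_j^{\,c}$: if $d_j\le L$, then it is at most $d_j$; otherwise, it is at most $2n<2d_j^{\,c}$. The number printed for the first occurrence is at most $2n$. Since $d_1+\dots+d_t\le|S_\alpha|$, by concavity the logarithms of these $t$ numbers sum to at most
$$\log n+t+c\sum_{j=1}^t\log d_j\ \le\ \log n+t+c\,t\log\frac{|S_\alpha|}{t}.$$
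Summed over the at most $n^{\ell+1}$ pairs $(\alpha,a)$, the last term gives exactly $c\,H_\ell(S)|S|$. Including the first $\ell$ characters, the encoding therefore takes at most
$$\bigl(c\,H_\ell(S)+\log\log n+5\bigr)|S|+(n^{\ell+1}+\ell)\log n$$
bits. □

For the lower bound we follow [9] in repeating a random string $W$. We show that most choices of $W$ are expensive every time they are read, and that at least half have low entropy when repeated. The first step is the substitution argument of [4], phrased as a count, as in Ziv and Lempel's analysis of finite-state encoders [13, Lemma 2]. The second is a standard birthday calculation.

**Theorem 2.** *Every $f(n,\ell)$-footprint compressor has $f(n,\ell)\ge\bigl(\frac12-o(1)\bigr)n^\ell\log n$. In particular, none has $f(n,\ell)\in o(n^\ell\log n)$.*

*Proof.* Fix $n$ and $\ell$. Suppose a lossless one-pass algorithm $\mathcal A$ has at most $2^f$ states and stores every $S$ in at most $(c\,H_\ell(S)+\rho)|S|+g$ bits, where $c\ge1$, $\rho$ and $g$ do not depend on $S$. Let $m\ge n^\ell$ be an integer and choose $W=w_1\cdots w_m$ uniformly at random.

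Let $b=m\log n-2f-2$. Call $W$ *cheap* if, after some prefix $P$, $\mathcal A$ prints at most $b$ bits while reading $W$. Those bits and the states before and after $W$ determine $W$: if $W'\ne W$ led between the same states with the same output, then $PW$ and $PW'$ would have the same encoding. Hence fewer than $2^{2f}2^{b+1}=n^m/2$ strings are cheap.

Now view $W$ as a cycle, so that all $m$ positions have contexts, and let $r_\alpha$ be the number of positions with context $\alpha$. Two distinct positions have the same context with probability $n^{-\ell}$. Indeed, since $m\ge2^\ell\ge2\ell$, we can rotate $W$ so that the two contexts are $w_1\cdots w_\ell$ and $w_{d+1}\cdots w_{d+\ell}$, with $1\le d\le m/2$ and thus $d+\ell\le m$. Each character of the second equals the one $d$ places before it with probability $1/n$, whatever the earlier characters are. Since $\sum_\alpha r_\alpha^2$ counts the ordered pairs of positions with equal contexts,
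$$\mathrm E\Bigl[\frac1m\sum_\alpha r_\alpha^2\Bigr]=1+\frac{m-1}{n^\ell}\le\frac{2m}{n^\ell}.$$
By Markov's inequality, at least half the strings have $\frac1m\sum_\alpha r_\alpha^2\le4m/n^\ell$. Fix such a $W$ that is not cheap.

Let $S$ consist of $k$ copies of $W$. Each $S_\alpha$ has length at most $kr_\alpha$ and at most $r_\alpha$ distinct characters so, by concavity,
$$H_\ell(S)\le\sum_\alpha\frac{r_\alpha}{m}\log r_\alpha\le\log\Bigl(\frac1m\sum_\alpha r_\alpha^2\Bigr)\le\log\frac{4m}{n^\ell}.$$
But $\mathcal A$ prints more than $b$ bits for each copy of $W$, so $kb\le\bigl(c\log(4m/n^\ell)+\rho\bigr)km+g$. Dividing by $km$ and letting $k\to\infty$, we obtain
$$\frac{2f+2}{m}\ \ge\ \log n-\rho-c\log\frac{4m}{n^\ell}.\tag{1}$$
For a footprint compressor, $c\in O(1)$ and $\rho\in o(\log n)$. Taking $m=n^\ell$ gives
$$f\ge\tfrac12n^\ell(\log n-\rho-2c)-1=\bigl(\tfrac12-o(1)\bigr)n^\ell\log n.\qquad\square$$

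A larger choice of $m$ yields Gagie and Manzini's exponent with no further work.

**Corollary 3.** *Let $c\ge1$ be a constant. Suppose a deterministic, lossless one-pass algorithm with $f$ bits of memory stores every $n$-ary string $S$ in at most $(c\,H_\ell(S)+\rho)|S|+g$ bits, where $f$, $\rho$ and $g$ do not depend on $S$. If $\rho\in o(\log n)$, then $f\ge n^{\ell+1/c-o(1)}$. If $\rho\in O(1)$, then $f\in\Omega(n^{\ell+1/c})$.*

*Proof.* Let $t=\bigl\lfloor\frac14(n/2^{\rho+1})^{1/c}\bigr\rfloor$, which is positive for large $n$. With $m=tn^\ell$, the right side of (1) is at least 1, so $f\ge tn^\ell/2-1$. □

Thus the $\epsilon$ in Theorem 1 cannot be removed. For each positive integer $c$, the exponent $\ell+1/c$ achieved by the queue algorithm is optimal among footprint compressors with coefficient $c$ on the entropy.
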